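# Reliability Function up to an Absolute Constant: Unimodal Additive Noise

Claude

*Autonomous unpublished manuscript*

> For a power-constrained real memoryless channel whose additive noise has a unimodal density, the graph of the reliability function is located to within 10 nats in rate and in exponent. The constant depends neither on the noise nor on the power, and the noise may have a state known to the receiver. The upper bound uses the code spectrum, and the lower bound uses codes from class field towers. For noise without state whose density is bounded and decays like $|z|^{-2\beta}$, $\beta>1$, the reliability function exceeds the random coding and multi-letter expurgated bounds by an amount that is unbounded as the power grows.

## § 1. Introduction and main results

A real codeword $x=(x_1,\dots,x_n)$ with $\|x\|^2\le An$ is sent over the channel
$$
y_i=x_i+\xi_i,\qquad i=1,\dots,n .
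$$
The receiver observes $y_i$ together with a state $S_i$. The pairs $(S_i,\xi_i)$ are i.i.d. and independent of the input. Given $S_i=s$, the noise has a *unimodal* density $f_s(z)$, nondecreasing for $z\le0$ and nonincreasing for $z\ge0$. We assume joint measurability in $(s,z)$ and allow $f_s(0)=\infty$.

With a constant state, this covers Gaussian, Laplace, exponential, Cauchy and Student noise. With $\xi_i=\zeta_i/S_i$ and Gaussian $\zeta_i$, it covers the Gaussian channel with any nonvanishing fading known to the receiver.

Let $P_{\rm e}(R,A,n)$ be the least average error probability of a code with $\lceil e^{Rn}\rceil$ words. The reliability function is
$$
E(R,A)=\limsup_{n\to\infty}\frac1n\ln\frac1{P_{\rm e}(R,A,n)} .
$$

For Gaussian noise, Shannon [1] found $E(R,A)$ above the critical rate. At lower rates, the classical lower bound is the larger of the random coding and expurgated exponents [1, 3]. The upper bounds of [4–7] use the code spectrum: every codeword has many neighbors, and their contributions to the error probability are added. Barg and McGregor [5] and Burnashev [6] showed in this way that the lower bound remains exact slightly below the critical rate. For large $A$, the interval obtained in [6] has length about $0.0687$.

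Shannon, Gallager and Berlekamp [2] conjectured, for discrete channels, that the multi-letter expurgated bound is exact at all rates below the critical one. Counterexamples are known for $q$-ary symmetric channels with large $q$ [8] and for typewriter channels [9]. We know of no earlier counterexample with unimodal additive noise under a power constraint. Where the conjecture holds, the low-rate exponent is determined by the minimum distance alone. The spectrum term in [6] would then only compensate for imperfect bounds on that distance.

We determine $E(R,A)$ up to an absolute constant for every unimodal noise. For noise with power tails, it follows that the conjecture fails and that the spectrum term is part of the true answer.

Set $a=\sqrt A$, $p=\mathbf P\{|\xi_1|>a\}$ and
$$
g_s(u)=\max\{f_s(u),f_s(-u)\},\qquad u\ge0 .
$$
With expectation taken over the state, define
$$
G(\rho)=
\begin{cases}
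p+a^{-\rho}\,\mathbf E\Big(\displaystyle\int_0^a g_S(u)^{1/(1+\rho)}du\Big)^{1+\rho}, & 0\le\rho\le1,\\[3mm]
p+a^{-\rho}\,\mathbf E\displaystyle\int_0^a\!\!\int_0^a\sqrt{g_S(u)g_S(v)}\,\max\{u,v\}^{\rho-1}du\,dv, & \rho\ge1,
\end{cases}
\tag{1}
$$
$$
F(R)=\sup_{\rho\ge0}\{-\ln G(\rho)-\rho R\}.
\tag{2}
$$
Since $0<G\le1$, the function $F$ takes values in $[0,\infty]$, is nonincreasing, and is infinite for $R<0$.

**Theorem 1.** *For every channel described above and all $A>0$, $R>0$,*
$$
F(R+10)-10\ \le\ E(R,A)\ \le\ F(R-10)+10 .
\tag{3}
$$
*The lower bound also holds with $\liminf$ in place of $\limsup$. It is achieved by codes that satisfy $|x_i|\le\sqrt A$ and do not depend on the noise.*

*Remark 1.* The theorem is informative at high signal-to-noise ratio, and its upper bound is void for $R<10$. For Gaussian noise without fading, it does not improve the known bounds or decide the conjecture.

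To compare (3) with the classical lower bound, suppose there is no state. Put $B(u)=\int\sqrt{f(z)f(z-u)}\,dz$ and
$$
E_{\rm ex}(R,A)=\sup_{\rho\ge1}\rho\,[\Gamma(\rho)-R],
$$
$$
\Gamma(\rho)=\limsup_{n\to\infty}\Big\{-\frac1n\ln\inf_\nu\iint\prod_{i}B(x_i-x_i')^{1/\rho}\,d\nu(x)\,d\nu(x')\Big\}.
$$
Here $\nu$ runs over all probability measures on the ball $\|x\|^2\le An$. Thus $E_{\rm ex}$ dominates Gallager's expurgated bound [3, Ch. 7] for every input distribution on blocks of any length. Let $E_{\rm r}(R,A)$ be the random coding exponent, optimized over inputs.

**Theorem 2.** *Suppose there is no state, the noise is unimodal, and*
$$
c_1\le g(u)(1+u)^{2\beta}\le c_2,\qquad u\ge0,
$$
*for some $\beta>1$ and $c_1,c_2>0$. Put $L=\frac12\ln A$ and $\Lambda=\min\{R,L-R\}$. Then for $11\le R\le L-11$,*
$$
E(R,A)=\beta(L-R)-\ln\Lambda+O(1),
\tag{4}
$$
$$
\max\{E_{\rm r}(R,A),E_{\rm ex}(R,A)\}\le\beta(L-R)-\beta\ln\Lambda+O(1).
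\tag{5}
$$
*The terms $O(1)$ are bounded in terms of $\beta,c_1,c_2$ only.*

If $R/L$ is fixed in $(0,1)$, the classical bound therefore falls short by at least $(\beta-1)\ln\ln A-O(1)$. Theorem 2 applies to Student noise with more than one degree of freedom and to symmetric stable noise of index in $(1,2)$. It also applies to Gaussian noise mixed with an arbitrarily small positive proportion of either.

*Remark 2.* Under the conditions of theorem 2, $B(u)=O(|u|^{-\beta})$. Hence the codes of lemma 2 below, scaled by $a$, have minimum Bhattacharyya distance at least $\beta(L-R)-O(1)$ per coordinate. So the term $-\ln\Lambda$ in (4) cannot come from a minimum distance bound. It is the spectrum term.

The main difficulty lies in the upper bound. We follow the plan of [6], combining an additive bound with an estimate of the spectrum. An additive bound cannot hold for the full spectrum of an arbitrary code, since for a tight cluster of codewords it would exceed one. We therefore record the scale of the difference of two codewords in each coordinate, and count each such *profile* only once for each codeword. This reduced spectrum obeys an additive bound for every code (proposition 2), and it is still large enough to give the right exponent (proposition 3).

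The codes in the lower bound are known. Number field lattices with large product distance were proposed for fading channels in [11]. Class field towers were applied to sphere packing in [12]. Luzzi and Vehkalahti [13] used them to approach the capacity of fading channels within a constant. Our contribution on this side is their error analysis for general unimodal noise.

In § 2 we prove the lower bound. In § 3 we establish the additive bound and estimate the spectrum. Theorems 1 and 2 are proved in §§ 4 and 5. Three auxiliary lemmas are proved in the Appendix.

## § 2. Noise levels and codes with large product distance

Dividing the input and the noise by $a$ changes neither $E$ nor $G$. So in §§ 2–4 we take $A=1$.

For $\ell=0,1,\dots$, let $w_s(\ell)$ be $g_s(2^{-\ell})$ rounded down to an integer power of 4, with zero left unchanged. Put $w_s(-1)=0$. The *levels* of the state $s$ are the elements of
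$$
\mathcal L_s=\{\ell\ge0:\ w_s(\ell)>w_s(\ell-1)\}.
$$
For each level, let $\varepsilon_s(\ell)=1$ if $f_s(2^{-\ell})=g_s(2^{-\ell})$, and $\varepsilon_s(\ell)=-1$ otherwise.

Very large noise values are represented by an extra state $*$, with $\mathcal L_*=\{0\}$, $w_*(0)=1/4$ and $\varepsilon_*(0)=1$. Let $\sigma$ be the distribution of $S_1$ plus an atom of mass $p$ at $*$. Define $\Phi(\rho)=\int\Phi_s(\rho)\,d\sigma(s)$, where
$$
\Phi_s(\rho)=
\begin{cases}
\Big(\sum\limits_{\ell\in\mathcal L_s}2^{-\ell}w_s(\ell)^{1/(1+\rho)}\Big)^{1+\rho},&0\le\rho\le1,\\[3mm]
\sum\limits_{\ell,\ell'\in\mathcal L_s}2^{-\ell-\ell'-(\rho-1)\min\{\ell,\ell'\}}\sqrt{w_s(\ell)w_s(\ell')},&\rho\ge1 .
\end{cases}
\tag{6}
$$
With the convention $\max\emptyset=0$, also put
$$
q_s(z)=\max\{w_s(\ell):\ \ell\in\mathcal L_s,\ |z|\le2^{1-\ell}\},\qquad z\ne0 .
$$

**Lemma 1** (see Appendix). *For $s\ne*$ and $0<u\le2$ we have $g_s(u)\le4q_s(u)$. Moreover,*
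$$
2^{-1-\rho}\,\Phi(\rho)\le G(\rho)\le2^{3+\rho}\,\Phi(\rho),\qquad\rho\ge0 .
\tag{7}
$$

Set $\kappa=1059$. We use the following result of Martinet [10], which comes from an infinite 2-class field tower: *for every $N=2^j\ge4$ there is a totally real number field of degree $N$ with discriminant at most $\kappa^N$.*

**Lemma 2.** *For $n\ge4$ and any $M$ there is a set of $M$ points in $[0,1)^n$ such that any two of them satisfy*
$$
\prod_{i}|x_i-x_i'|\ge\kappa^{-n}/M .
\tag{8}
$$
*An axis-parallel box of volume $v$ that contains one of these points contains at most $\lfloor\kappa^nMv\rfloor$ others.*

*Proof.* Take a field as above with $n\le N<2n$. Its ring of integers embeds in $\mathbb R^N$ as a lattice of covolume at most $\kappa^{N/2}$. The product of the coordinates of a nonzero lattice vector is a nonzero integer.

Scale the lattice to covolume $1/M$. Some translate then has at least $M$ points in $[0,1)^N$, and any two of them satisfy $\prod_{i\le N}|x_i-x_i'|\ge\kappa^{-N/2}/M$. Every factor is at most one, so keeping the first $n$ coordinates gives (8).

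For the last assertion, cut the box into $\lfloor\kappa^nMv\rfloor+1$ equal slabs. By (8), each slab holds at most one point. ▲

When a state sequence $\mathbf s$ is fixed, we write $w_i,\mathcal L_i,\varepsilon_i$ for $w_{s_i},\mathcal L_{s_i},\varepsilon_{s_i}$. For a vector of levels $\boldsymbol\ell$, put $|\boldsymbol\ell|=\sum\ell_i$ and $w(\boldsymbol\ell)=\prod w_i(\ell_i)$. The symbols $\wedge$ and $\vee$ denote coordinatewise minimum and maximum.

**Proposition 1.** *For every $\rho\ge0$, the code of lemma 2 has error probability at most*
$$
M^\rho\,\big[32\,(16\kappa)^\rho\,G(\rho)\big]^n .
\tag{9}
$$

*Proof.* Whenever $y_i\notin[-1,2]$, the receiver replaces the state by $*$ and replaces $y_i$ by a uniform random point of $[0,1]$. This event has probability at most $p$. By lemma 1, the resulting channel has density at most $4q_s(y-x)$ with respect to $d\sigma(s)\,dy$. The decoder maximizes $\prod q_{s_i}(y_i-x_i)$.

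Fix $\mathbf s$ and the transmitted word $x$. Let $Q_{\boldsymbol\ell}(x)$ be the box $|y_i-x_i|\le2^{1-\ell_i}$, which has volume $4^n2^{-|\boldsymbol\ell|}$. Let $v(\boldsymbol\ell)$ be the volume of the part of it covered by boxes $Q_{\boldsymbol\ell'}(x')$ with $x'\ne x$ and $w(\boldsymbol\ell')\ge w(\boldsymbol\ell)$. The integral of the channel density over the error region is at most
$$
4^n\sum_{\boldsymbol\ell}w(\boldsymbol\ell)\,v(\boldsymbol\ell).
\tag{10}
$$

Put $M_1=(8\kappa)^nM$. If $Q_{\boldsymbol\ell'}(x')$ meets $Q_{\boldsymbol\ell}(x)$, then $x'$ lies in a box around $x$ of volume $8^n2^{-|\boldsymbol\ell\wedge\boldsymbol\ell'|}$. The intersection has volume at most $4^n2^{-|\boldsymbol\ell\vee\boldsymbol\ell'|}$. Lemma 2 gives
$$
v(\boldsymbol\ell)\le4^n\sum_{\boldsymbol\ell':\,w(\boldsymbol\ell')\ge w(\boldsymbol\ell)}
\big\lfloor M_12^{-|\boldsymbol\ell\wedge\boldsymbol\ell'|}\big\rfloor\,2^{-|\boldsymbol\ell\vee\boldsymbol\ell'|}.
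$$

For $\rho\ge1$, use $\lfloor t\rfloor\le t^\rho$ and $w(\boldsymbol\ell)\le\sqrt{w(\boldsymbol\ell)w(\boldsymbol\ell')}$. For $\rho\le1$, use $v(\boldsymbol\ell)\le4^n2^{-|\boldsymbol\ell|}$ and $\min\{1,t\}\le t^\rho$ to get
$$
v(\boldsymbol\ell)\le4^n2^{-|\boldsymbol\ell|}\Big(M_1\sum_{\boldsymbol\ell'}2^{-|\boldsymbol\ell'|}\big[w(\boldsymbol\ell')/w(\boldsymbol\ell)\big]^{1/(1+\rho)}\Big)^{\rho}.
$$
In both cases (10) is at most $16^nM_1^\rho\prod_i\Phi_{s_i}(\rho)$. Integrating over $\mathbf s$ and applying (7) yields (9). ▲

## § 3. Additive bound and code spectrum

**A finite model.** Fix an integer $K\ge1$. Delete from each $\mathcal L_s$ the levels with $\ell>K$ or $w_s(\ell)\notin[4^{-K},4^K]$, and set
$$
\tilde f_s(z)=\max\{w_s(\ell):\ \ell\in\mathcal L_s,\ 0\le\varepsilon_s(\ell)z\le2^{-\ell}\}.
$$
This function is unimodal, and $\tilde f_s\le f_s$ for $s\ne*$. Merge the states whose remaining levels, weights and signs coincide, adding their masses $\sigma$. Drop the states that have no levels or no mass. Finitely many states remain.

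A *code* now means a list $\mathcal C$ of $M$ points of $[0,1/2)^n$, with repetitions allowed. Put $Y=[-1/2,1]^n$ and
$$
W_x(y)=\prod_i\tilde f_{s_i}(y_i-x_i),\qquad
P(\mathcal C|\mathbf s)=\frac1M\int_Y\Big(\sum_{x\in\mathcal C}W_x-\max_{x\in\mathcal C}W_x\Big)dy .
$$
We claim that
$$
P_{\rm e}(R,1,n)\ge\frac12\,\inf_{\mathcal C}\sum_{\mathbf s}\Big(\prod_i\sigma(s_i)\Big)P(\mathcal C|\mathbf s),
\tag{11}
$$
where the infimum is over codes with at least $13^{-n}e^{Rn}/2$ words.

Indeed, tile $\mathbb R^n$ by cubes of side $1/2$. The cubes meeting the ball of radius $\sqrt n$ lie in the ball of radius $3\sqrt n/2$. So there are at most $(3\sqrt{2\pi e})^n\le13^n$ of them. At least half of the codewords lie in cubes holding at least $13^{-n}e^{Rn}/2$ words each. Tell the receiver which cube contains the transmitted word, and translate that cube to $[0,1/2)^n$.

The least error probability is the integral of "sum minus maximum" of the likelihoods, divided by the number of words. This expression is homogeneous and nondecreasing in each likelihood. For $y\in[-1/2,1]$, lower $f_s(y-x)$ to $\tilde f_s(y-x)$. For $y>1$ lower it to $f_s(y)$, and for $y<-1/2$ to $f_s(y-1/2)$.

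The last two pieces do not depend on $x$ and have total mass $p$. By homogeneity, they may be replaced by the constant $2/3$ on $\{*\}\times[-1/2,1]$. This constant exceeds $\tilde f_*$, and (11) follows.

From now on, the terms $o(n)$ may depend on the finite model, but they are uniform in $\mathcal C$ and $\mathbf s$.

**Balanced pairs.** The noise need not be symmetric, so we select pairs whose joint type is nearly symmetric. Two words over a finite alphabet are *$\eta$-balanced* if, for all letters $c,d$, the numbers of positions showing $(c,d)$ and $(d,c)$ differ by at most $\eta n$. The next lemma is due to Komlós [14]; see [15] for its use in zero-rate bounds.

**Lemma 3** (see Appendix). *For every finite alphabet, $\eta>0$ and $k$, there is a number $M_0$, independent of the length, such that any $M_0$ words include $k$ pairwise $\eta$-balanced ones.*

Fix $\mathbf s$. The $i$-th *letter* of a codeword $x$ consists of $s_i$ and the dyadic interval of length $2^{-K-2}$ containing $x_i$. Choose $\eta_n\to0$ and $k_n\to\infty$ so slowly that $M_0\le n$ for large $n$. "Balanced" will mean $\eta_n$-balanced.

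**Profiles.** Call a half-open dyadic interval of length $2^{-\ell-1}$ an *$\ell$-cell*. For each state choose a level $\mu(s)\in\mathcal L_s$, and write $\mu_i=\mu(s_i)$.

For two words $x,x'$, let $m_i$ be the largest level $\ell\le\mu_i$ such that $x_i$ and $x_i'$ lie in one $\ell$-cell. Their *profile* $\phi=\phi(x,x')$ has coordinates
$$
\phi_i=\log_4\big[w_i(\mu_i)/w_i(m_i)\big]\in\{0,1,\dots,2K\}.
$$
We put $\phi_i=\infty$ if there is no such level. The number $\phi_i$ depends only on the $\mu_i$-cells of $x_i$ and $x_i'$. Since cells are nested, for any word $u$,
$$
\phi_i(x,x')\le\max\{\phi_i(u,x),\phi_i(u,x')\}.
\tag{12}
$$

Write $|\phi|=\sum\phi_i$, and put
$$
Z_i(\ell)=\varepsilon_i(\ell)\,(2^{-\ell-2},2^{-\ell-1}],\qquad
b=\prod_i\Big(\frac14\sqrt{w_i(\mu_i)}\sum_{\ell\in\mathcal L_i,\ \ell\ge\mu_i}2^{-\ell}\sqrt{w_i(\ell)}\Big).
$$
For each $i$, the intervals $Z_i(\ell)$ are disjoint and have length $2^{-\ell}/4$. On $Z_i(\ell)$ we have $\tilde f_{s_i}\ge w_i(\ell)$.

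**Lemma 4.** *For a balanced pair $(x,x')$ with finite profile $\phi$, there is a set $T\subseteq\{1,\dots,n\}$ with the following properties.*

*(a) For each $(s,m)$, the set $T$ contains half of the positions with $(s_i,m_i)=(s,m)$, up to $o(n)$.*

*(b) Let $u$ equal $x$ on $T$ and $x'$ off $T$, and let $U=\{y:|y_i-u_i|\le2^{-\mu_i-1}\text{ for all }i\}\subseteq Y$. Then*
$$
\int_U\min\{W_x,W_{x'}\}\,dy\ge b\,2^{-|\phi|}e^{-o(n)} .
\tag{13}
$$

*Proof.* If the $i$-th letters differ, put $i$ in $T$ exactly when $\varepsilon_i(m_i)(x_i-x_i')>0$. For each letter, divide the positions where both words show that letter as evenly as possible. Interchanging two different letters preserves $(s_i,m_i)$ and reverses membership in $T$. So balance implies (a).

Let $u'$ equal $x'$ on $T$ and $x$ off $T$. Suppose $y_i-u_i\in Z_i(\ell)$ for a level $\ell\ge\mu_i$. We check that $\tilde f_{s_i}(y_i-u_i')\ge w_i(m_i)$.

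If the letters differ, then $0<\varepsilon_i(m_i)(u_i-u_i')\le2^{-m_i-1}$. Hence $y_i-u_i'$ lies between $y_i-u_i$ and $\varepsilon_i(m_i)2^{-m_i}$, and unimodality applies. If the letters agree, then $|u_i-u_i'|<2^{-\ell-2}$. Hence $0\le\varepsilon_i(\ell)(y_i-u_i')\le2^{-\ell}$, which also suffices.

Consequently, on the box $u+\prod Z_i(\ell_i)$,
$$
\min\{W_x,W_{x'}\}\ge\sqrt{w(\boldsymbol\ell)w(\mathbf m)}\;e^{-|X|/2},\qquad
X=\sum_i\pm\ln\frac{w_i(\ell_i)}{w_i(m_i)},
$$
with the plus sign on $T$ and the minus sign off $T$.

Sum over $\boldsymbol\ell\ge\boldsymbol\mu$. The integral in (13) is then at least $b\,2^{-|\phi|}\,\mathbf Ee^{-|X|/2}$, where the $\ell_i\ge\mu_i$ are independent with probabilities proportional to $2^{-\ell}\sqrt{w_i(\ell)}$. By (a), $\mathbf EX=o(n)$. The variance of $X$ is $O(n)$. Jensen's inequality now gives (13). ▲

**The reduced spectrum.** Write $P=P(\mathcal C|\mathbf s)$. Partition $Y$ into regions $D_x$ on which $W_x$ is maximal, and put $e_x=\int_{Y\setminus D_x}W_x$. The average of the numbers $e_x$ is $P$. So the subcode $\mathcal C'=\{x:e_x\le2P\}$ has at least $M/2$ words, and any two of its words satisfy
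$$
\int_Y\min\{W_x,W_{x'}\}\,dy\le e_x+e_{x'}\le4P .
\tag{14}
$$
For a finite profile $\phi$, define
$$
N(\phi)=\frac1M\,\big|\{x\in\mathcal C':\ \text{some other }x'\in\mathcal C'\text{ is balanced with }x\text{ and }\phi(x,x')=\phi\}\big| .
$$
Thus $N(\phi)\le1$. The *shape* of $\phi$ is the vector $\alpha$ with coordinates $\alpha_t=|\{i:\phi_i\ge t\}|/n$, $t=1,\dots,2K$.

**Lemma 5** (see Appendix). *There are at most $e^{3n}\,2^{(n/2)\sum_t\alpha_t^2}$ profiles of shape $\alpha$.*

**Proposition 2** (additive bound). *For every code $\mathcal C$ and every $\mathbf s$,*
$$
P(\mathcal C|\mathbf s)\ge e^{-3n-o(n)}\;b\sum_\phi N(\phi)\,2^{-|\phi|}.
\tag{15}
$$

*Proof.* There are polynomially many shapes, so it suffices to treat one shape $\alpha$. All its profiles have $|\phi|=d$, where $d=n\sum\alpha_t$.

For each profile $\phi$ of this shape and each $x$ counted in $N(\phi)$, choose one partner $x'$. This gives a set $\mathcal E$ of distinct ordered pairs. We must show that
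$$
P\ge e^{-3n-o(n)}\,b\,2^{-d}\,|\mathcal E|/M .
\tag{16}
$$
Apply lemma 4 to each pair. The *label* of the pair consists of $T$ and the $\mu_i$-cells of $u_i$, $i=1,\dots,n$.

*Case 1: every label belongs to at most $n^2$ pairs.* Given $y$, the condition $y\in U$ leaves at most three cells for each $u_i$. There are $2^n$ sets $T$. So $y$ lies in $U$ for at most $6^nn^2$ pairs. The integrand defining $P$ is at least $\min\{W_x,W_{x'}\}$ for every pair. Summing (13) over $\mathcal E$, we get
$$
6^nn^2MP\ge|\mathcal E|\,b\,2^{-d}e^{-o(n)},
$$
which implies (16).

*Case 2: some label belongs to more than $n^2$ pairs.* These pairs have at least $n$ different first members or at least $n$ different second members. We treat second members. For first members, replace $T$ by its complement.

By lemma 3, choose pairwise balanced second members $x^1,\dots,x^k$, where $k=k_n$. Let $u$ be any word with the cells specified by the label. The profile $\phi(u,x^j)$ vanishes off $T$. On $T$ it coincides with the profile of the pair from which $x^j$ came. By lemma 4(a), $|T|=n/2+o(n)$, and the sets
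$$
A_{j,t}=\{i:\phi_i(u,x^j)\ge t\}\subseteq T
$$
have size $n\alpha_t/2+o(n)$.

The Cauchy–Schwarz inequality gives
$$
\frac1{k^2}\sum_{j,l}|A_{j,t}\cap A_{l,t}|\ge\frac1{|T|}\Big(\frac1k\sum_j|A_{j,t}|\Big)^2=\frac n2\alpha_t^2+o(n).
$$
The terms with $j=l$ contribute at most $n/k=o(n)$. Sum over $t$ and use (12). For some $j\ne l$, the profile $\phi(x^j,x^l)$ is finite and
$$
|\phi(x^j,x^l)|\le\sum_t|A_{j,t}\cup A_{l,t}|\le d-\frac n2\sum_t\alpha_t^2+o(n).
$$

For this single pair, (13) and (14) give
$$
4P\ge b\,2^{-d}\,2^{(n/2)\sum_t\alpha_t^2}e^{-o(n)} .
$$
Since $N(\phi)\le1$, the ratio $|\mathcal E|/M$ is at most the number of profiles of shape $\alpha$. Lemma 5 now yields (16). ▲

**Proposition 3** (spectrum bound). *For large $n$,*
$$
\sum_\phi N(\phi)\,2^{-|\phi|}\ge2^{-n-2}\sum_{\mathbf m}\sqrt{w(\mathbf m)/w(\boldsymbol\mu)},
\tag{17}
$$
*where $\mathbf m$ runs over all vectors of levels with $\mathbf m\le\boldsymbol\mu$ and $2^{|\mathbf m|}\le M/(4n)$.*

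*Proof.* Products of $m_i$-cells divide $[0,1/2)^n$ into $2^{|\mathbf m|}$ boxes. By lemma 3, fewer than $n$ words of $\mathcal C'$ in any one box lack a balanced partner from $\mathcal C'$ in that box. So at least $M/4$ words have such a partner.

Put $\phi^{\mathbf m}_i=\log_4[w_i(\mu_i)/w_i(m_i)]$. We have shown that
$$
\sum_{\phi\le\phi^{\mathbf m}}N(\phi)\ge\frac14 .
$$
Multiply by $2^{-|\phi^{\mathbf m}|}=\sqrt{w(\mathbf m)/w(\boldsymbol\mu)}$ and sum over $\mathbf m$. The map $\mathbf m\mapsto\phi^{\mathbf m}$ is injective, because $w_i$ strictly increases on $\mathcal L_i$. Hence the coefficient of $N(\phi)$ is at most $\sum_{\psi\ge\phi}2^{-|\psi|}=2^n2^{-|\phi|}$, where $\psi$ runs over integer vectors. This proves (17). ▲

## § 4. Proof of theorem 1

Since $\ln(16\kappa)<10$ and $\ln32<10$, the lower bound in (3) follows from proposition 1. So do the additional assertions about the codes.

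For the upper bound, let $V$ be a probability distribution on the pairs $(s,\ell)$, $\ell\in\mathcal L_s$, of a finite model. Take $\mu(s)\in\mathcal L_s$ to be a median of $V(\cdot|s)$. Then
$$
V(\cdot|s)=\tfrac12V^-(\cdot|s)+\tfrac12V^+(\cdot|s),
$$
where $V^-$ is supported on $\ell\le\mu(s)$ and $V^+$ on $\ell\ge\mu(s)$. Give $V^\pm$ the same state marginal as $V$. Let $H,H^\pm$ be the conditional entropies of $\ell$ given $s$ under $V,V^\pm$. Define
$$
I=\ln2\cdot\mathbf E_V\ell-H,\qquad J=\ln2\cdot\mathbf E_{V^-}\ell,\qquad \bar w=\mathbf E_V\ln w_s(\ell),
$$
$$
D=\sum_sV(s)\ln\frac{V(s)}{\sigma(s)}+I-\bar w .
$$

**Proposition 4.** *If $0\le\theta\le1$ and $R>\theta I+(1-\theta)J+\ln78$, then*
$$
E(R,1)\le D+(1-\theta)(I-J)+6.5 .
\tag{18}
$$

*Proof.* First let the type of $\mathbf s$ tend to $V(s)$, and let $|\mathcal C|\ge e^{n(J+\delta)}$ for a fixed $\delta>0$. The vectors $\mathbf m$ whose conditional type tends to $V^-$ are admissible in (17). Therefore
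$$
\frac1n\ln\sum_{\mathbf m}\sqrt{w(\mathbf m)}\ge H^-+\frac12\mathbf E_{V^-}\ln w-o(1).
$$
Jensen's inequality gives
$$
\frac1n\ln\frac b{\sqrt{w(\boldsymbol\mu)}}\ge H^++\frac12\mathbf E_{V^+}\ln w-\ln2\cdot\mathbf E_{V^+}\ell-\ln4-o(1).
$$
Also $H^++H^-\ge2H-\ln4$. Since $3+\ln32<6.5$, propositions 2 and 3 yield, for large $n$,
$$
P(\mathcal C|\mathbf s)\ge\exp\{-n(2I-\bar w-J+6.5)\}.
\tag{19}
$$

Now take a code from (11). As in the straight-line bound of [2], split the coordinates into blocks of lengths $n_1=\lfloor\theta n\rfloor$ and $n_2=n-n_1$. Consider state sequences whose type tends to $V(s)$ on each nonempty block.

On the first block, associate with $x$ the union of the boxes $x+\prod Z_i(\ell_i)$ over all $\boldsymbol\ell$ of one conditional type tending to $V$. This set has volume $v=e^{-n_1(I+\ln4)+o(n)}$. On it, the first-block likelihood is at least $w_0=e^{n_1\bar w+o(n)}$.

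For a first-block output $y'$, let $\mathcal C(y')$ be the list of second parts of the codewords whose sets contain $y'$. Let $\mathbf s''$ be the second part of $\mathbf s$. Monotonicity of "sum minus maximum" gives
$$
M\,P(\mathcal C|\mathbf s)\ge w_0\int|\mathcal C(y')|\;P(\mathcal C(y')|\mathbf s'')\,dy',
\qquad\text{while}\qquad\int|\mathcal C(y')|\,dy'=Mv .
$$

Lists with fewer than $M_2=2e^{n_2(J+\delta)}$ words contribute at most $(3/2)^{n_1}M_2$ to the last integral. Since $78=13\cdot4\cdot\frac32$, the condition on $R$ makes this at most $Mv/2$ for small $\delta$ and large $n$. To the other lists apply (19), or the trivial bound $1/2$ when $n_2=0$. We obtain
$$
P(\mathcal C|\mathbf s)\ge\tfrac14\,vw_0\exp\{-n_2(2I-\bar w-J+6.5)\}.
$$

The state sequences considered have total mass $\exp\{-n\sum_sV(s)\ln[V(s)/\sigma(s)]+o(n)\}$. Substitution in (11) gives (18). ▲

It remains to choose $K$, $V$ and $\theta$. Put
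$$
r=R-4.5,\qquad F_0=\sup_{\rho\ge0}\{-\ln\Phi(\rho)-\rho(R-5)\}.
$$
By (7), $F_0\le F(R-10)+\ln8$, so we may assume $F_0<\infty$. Fix $\rho_0>1$ such that
$$
F_0+1-\rho_0/2<-\ln\Phi(1)-r .
$$

Let $\Phi^{(K)}$ be the function $\Phi$ of the finite model. These functions are continuous and increase pointwise to $\Phi$. By compactness of $[0,\rho_0]$, for some $K$ the function $h=-\ln\Phi^{(K)}$ satisfies
$$
h(\rho)-\rho r\le F_0+1-\rho/2,\qquad0\le\rho\le\rho_0 .
\tag{20}
$$
Hence $h(\rho_0)-\rho_0r<h(1)-r$. It follows that $h'<r$ somewhere in $(1,\rho_0)$.

For $0\le\rho\le1$, define
$$
V_\rho(s)\propto\sigma(s)\Phi_s^{(K)}(\rho),\qquad V_\rho(\ell|s)\propto2^{-\ell}w_s(\ell)^{1/(1+\rho)} .
$$
Direct substitution shows that for this distribution
$$
D+\rho I=h(\rho).
\tag{21}
$$

For $\rho\ge1$, give $(s,\ell,\ell')$ the distribution proportional to $\sigma(s)$ times the summand in (6). It is symmetric in $\ell,\ell'$. Let $V_\rho$ be its $(s,\ell)$-marginal. The two definitions agree at $\rho=1$, so $V_\rho$ is continuous in $\rho$.

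For $\rho\ge1$ we have $h'(\rho)=\ln2\cdot\mathbf E\min\{\ell,\ell'\}$, where $h'(1)$ means the right derivative. Moreover,
$$
J\le h'(\rho),\qquad D+I+(\rho-1)h'(\rho)\le h(\rho).
\tag{22}
$$
The first inequality holds because
$$
\mathbf P\{\min\{\ell,\ell'\}\ge t\,|\,s\}\ge\max\{0,\,2V_\rho(\ell\ge t|s)-1\}=V_\rho^-(\ell\ge t|s).
$$
In the second, substitution shows that the right side minus the left side is the conditional mutual information of $\ell$ and $\ell'$ given $s$.

Let $\rho\ge0$ be the least number such that either $I(V_\rho)\le r$, or $\rho\ge1$ and $h'(\rho)\le r$. It exists and is at most $\rho_0$. Take $V=V_\rho$.

*Case $\rho<1$.* Here $I\le r$, with equality unless $\rho=0$. Take $\theta=1$. By (21), $D=h(\rho)-\rho r$.

*Case $\rho\ge1$.* By minimality and continuity, $I\ge r$ and $(\rho-1)h'(\rho)\ge(\rho-1)r$. Also either $I=r$ or $J\le h'(\rho)\le r$. So there is $\theta\in[0,1]$ with $\theta I+(1-\theta)J=r$. By (22),
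$$
D+(1-\theta)(I-J)=D+I-r\le h(\rho)-\rho r .
$$

Since $\ln78<4.5$, proposition 4 applies in both cases. Together with (20), it gives
$$
E(R,1)\le F_0+7.5\le F(R-10)+10 .
$$
Theorem 1 is proved. ▲

## § 5. Proof of theorem 2

We return to the original scale, so that $a=e^L$. Write $\tau=L-R$. Positive constants $c,C$ depend only on $\beta,c_1,c_2$.

**Proof of (4).** By theorem 1, it suffices to show that
$$
F(R)=\beta\tau-\ln\Lambda+O(1),\qquad1\le R\le L-1 .
\tag{23}
$$
For $\rho\ge1$, put $\Omega(\rho)=\int_0^Le^{(\rho-\beta)t}dt$. Since $\sqrt g$ is integrable, (1) gives
$$
c\,a^{-\rho}\Omega(\rho)\le G(\rho)\le Ca^{1-2\beta}+Ca^{-\rho}\,[1+\Omega(\rho)] .
\tag{24}
$$
For the left inequality we kept only the region $v\le1\le u$.

Jensen's inequality on $[\tau-\Lambda,\tau+\Lambda]$ gives $\Omega(\rho)\ge2\Lambda e^{(\rho-\beta)\tau}$. Hence for $\rho\ge1$,
$$
-\ln G(\rho)-\rho R\le\beta\tau-\ln\Lambda+O(1).
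$$
For $\rho\le1$ we have $G(\rho)\ge g(1)a^{-\rho}$. The same expression is then at most $\tau+O(1)$, which is at most $\beta\tau-\ln\Lambda+O(1)$.

For the opposite inequality, use two values of $\rho$ in (24). The value $\rho=\beta+1/R$ gives $G(\rho)\le CRa^{-\beta}$, so $F(R)\ge\beta\tau-\ln R-O(1)$. The value $\rho=\beta-(\beta-1)/\tau$ gives $G(\rho)\le C\tau a^{-\rho}$, so $F(R)\ge\beta\tau-\ln\tau-O(1)$. This proves (23).

**Proof of (5).** The noise has a bounded density and a finite first moment. The output entropy is therefore at most $\ln[2e(a+\mathbf E|\xi_1|)]$, and the capacity is at most $L+O(1)$. Since Gallager's function is at most $\rho$ times the capacity,
$$
E_{\rm r}(R,A)\le\tau+O(1)\le\beta\tau-\beta\ln\Lambda+O(1).
$$

For the expurgated bound, note that $f\ge g(1)$ on one of the intervals $[0,1]$, $[-1,0]$. For $u\ge0$, choose the sign $\varepsilon$ with $f(\varepsilon(u+1))=g(u+1)$. By unimodality, $f(z+\varepsilon u)\ge g(u+1)$ for $z$ in that interval. As $B$ is even,
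$$
B(u)\ge c\,(1+|u|)^{-\beta}.
\tag{25}
$$

*Case $\rho>2\beta$.* Any two points of the ball satisfy $\sum_i\ln(1+|x_i-x_i'|)\le n\ln(1+2a)$. So $\rho\Gamma(\rho)\le\beta L+O(1)$, and
$$
\rho[\Gamma(\rho)-R]\le\beta\tau-\beta R+O(1)\le\beta\tau-\beta\ln\Lambda+O(1).
$$

*Case $1\le\rho\le2\beta$.* Let $t_k=a2^{-k-1}$, for those $k\ge0$ with $t_k\ge1$. Summing a geometric series and using (25), we get
$$
B(u)^{1/\rho}\ge c\sum_{k:\,t_k\ge|u|}t_k^{-\beta/\rho}.
$$

By the count of cubes in § 3, the ball is covered by at most $13^n2^{k_1+\dots+k_n}$ disjoint boxes with sides $t_{k_1},\dots,t_{k_n}$. Two independent points with any common distribution $\nu$ fall in the same box with probability at least the reciprocal of this number. Summing over $(k_1,\dots,k_n)$ gives
$$
\Gamma(\rho)\le L-\ln\sum_kt_k^{\gamma}+O(1),\qquad\gamma=1-\beta/\rho .
$$

Let $\tau_0$ be $\tau$ or $\tau/2$. At least $\Lambda$ indices satisfy $|\ln t_k-\tau_0|\le\Lambda/2$, and the mean of $\ln t_k$ over them is $\tau_0+O(1)$. By Jensen's inequality,
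$$
\rho[\Gamma(\rho)-R]\le\rho\tau-(\rho-\beta)\tau_0-\rho\ln\Lambda+O(1).
$$
For $\rho\ge\beta$, take $\tau_0=\tau$. For $\rho<\beta$, take $\tau_0=\tau/2$ and use $\tau/2\ge\ln\Lambda$. In both cases the right side is at most $\beta\tau-\beta\ln\Lambda+O(1)$. Theorem 2 is proved. ▲

## Appendix

**Proof of lemma 1.** If $2^{-j}<u\le2^{1-j}$ with $j\ge0$, then
$$
g_s(u)\le g_s(2^{-j})\le4w_s(j)=4q_s(u).
$$
Consequently, for $\lambda>0$ and $0<u\le1$,
$$
\sum_{\ell\in\mathcal L_s}w_s(\ell)^\lambda\,\mathbf 1\{2^{-\ell-1}<u\le2^{-\ell}\}
\ \le\ g_s(u)^\lambda\ \le\
4^\lambda\sum_{\ell\in\mathcal L_s}w_s(\ell)^\lambda\,\mathbf 1\{u\le2^{1-\ell}\}.
$$
Substitute these bounds in (1), with $\lambda=1/(1+\rho)$ or $\lambda=1/2$. The contribution of a state $s\ne*$ to $G$ then lies between $2^{-1-\rho}\Phi_s$ and $2^{3+\rho}\Phi_s$. The term $p$ of $G$ corresponds to the term $p/4$ of $\Phi$ and obeys the same bounds. ▲

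**Proof of lemma 3.** We may increase $k$. Fix $\delta>0$. By Ramsey's theorem, any sufficiently long list contains $2k$ words with the following property: for some numbers $\pi(c,d)$ and all $j<l$, the frequency of $(c,d)$ in the $j$-th and $l$-th words is within $\delta$ of $\pi(c,d)$.

Let $u_c$ and $v_c$ be the averages of the indicator vector of the letter $c$ over the first $k$ and the last $k$ words. Normalize the inner product by $1/n$. Then
$$
\|u_c\|^2,\ \|v_c\|^2\le\pi(c,c)+\delta+1/k,\qquad|(u_c,v_d)-\pi(c,d)|\le\delta .
$$
Hence $\|u_c-v_c\|^2\le4\delta+2/k$. All these vectors have norm at most one, so
$$
|\pi(c,d)-\pi(d,c)|\le2\delta+|(u_c,v_d)-(v_c,u_d)|\le2\delta+2\sqrt{4\delta+2/k}\,.
$$
For small $\delta$ and large $k$, all the pairs are $\eta$-balanced. ▲

**Proof of lemma 5.** Let the coordinates of a random vector be independent and equal to $j\ge0$ with probability $1/[(j+1)(j+2)]$. Each profile of shape $\alpha$ has probability $e^{-n\Delta}$, where
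$$
\Delta=\ln2+\sum_{t}\alpha_t\ln\frac{t+2}t
\le\ln2+\frac{\ln2}2\sum_t\alpha_t^2+\frac1{2\ln2}\sum_{t\ge1}\ln^2\frac{t+2}t .
$$
So there are at most $e^{n\Delta}$ such profiles. Since $\ln x\le(x-1)/\sqrt x$ for $x\ge1$, the last sum is at most $\sum_{t\ge1}4/[t(t+2)]=3$. Finally, $\ln2+3/(2\ln2)<3$. ▲
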